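# Vibrational Stabilization Beyond Phase Models: Optimal Cluster Synchronization Rates for a Class of Analytic Oscillator Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vibrational control adds prescribed zero-mean signals to the weights of a network and uses no measurements. For cluster synchronization, the available guarantees are sufficient conditions for phase oscillators. We determine the optimal local synchronization rate for real-analytic oscillators of any dimension, whose synchronous motion lies in a compact set and may be chaotic and unknown to the controller. We assume that the vibrated links are bidirectional, lie inside clusters, and form connected groups of at least three nodes. Their diffusive coupling must have a diagonalizable Jacobian whose nonzero eigenvalues are real and simple. Amplitudes are unrestricted, so weights may change sign. Under these assumptions Liouville's formula is the only obstruction: the optimal rate is the slowest mean rate of volume contraction on the parts of the linearized dynamics that vibrations cannot move. Periodic finite sums of sinusoids approach this rate. Under controllability and observability conditions, the mean transverse Lyapunov exponent thus takes the place of the largest one. For example, $x$-coupled Lorenz oscillators can be locally synchronized at every rate below $8/3$ on every connected bidirectional graph with at least three nodes, however weak the mean coupling. Counterexamples show that the restrictions on group size and eigenvalue multiplicity cannot be dropped.

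## I. Introduction

A network is cluster synchronized when its nodes split into groups whose members move identically. Such patterns matter in neural and engineered systems, and one would like to restore them when they lose stability, even if the states cannot be measured. Motivated by deep brain stimulation, Qin, Nobili, Bassett, and Pasqualetti [1] proposed adding zero-mean vibrations to the intra-cluster weights of a Kuramoto network. They gave a sufficient condition for stabilization, observed that it is conservative, and asked how far vibrations can improve stability.

The systems behind this question are not phase oscillators. A neuron has several state variables, is electrically coupled through one of them, and may fire chaotically. Phase reduction also presumes weak coupling, whereas effective vibrations are strong.

Keeping the full dynamics raises three difficulties. The vibrations reach only part of each node's state. The linearization is driven by a motion that an open-loop controller does not know. Finally, the part of the linearization that can be influenced changes from one motion to another, even within one attractor. We overcome these difficulties for a broad class of networks.

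**Related work.** For constant linear systems with unconstrained vibrations, the role of the trace goes back to Meerkov [3]. Noise [4] and fast rotation [5] likewise bring all exponents close to their mean. Graph-theoretic sufficient conditions for linear networks are given in [2]. When only some variables are coupled, the linear time-invariant problem is close to Brockett's problem on time-varying output feedback [6], [7].

For general oscillators, static networks are described by the master stability function [8] and its cluster version [9]. Many coupling schemes synchronize only for a limited range of Laplacian eigenvalues, or not at all [10]. Fast switching of bounded weights reproduces the averaged network [11]. Zhang and Strogatz [12] showed that temporal networks can outperform all static networks with the same coupling budget, and asked what the optimal ones are. Nazerian et al. [13] obtain gains by letting the coupling depend on the state. Jeter et al. [14] derive stabilizing switching windows within a constant-coefficient approximation of saddle-focus dynamics. None of these works determines the best open-loop rate.

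Our proof uses Lie saturation [15], polynomial approximation as in ensemble control [16], and the known Lie algebra of edge Laplacians [17]. The averaging of metrics is related to work of Bochi and Navas [18]. One counterexample uses Herman's subharmonicity argument [19].

**Paper contributions.** We consider real-analytic networks satisfying Assumptions 1–3 below, with vibrations of unrestricted amplitude. First, we give an exact formula for the optimal local rate, and hence a necessary and sufficient condition for exponential stabilizability (Theorem 1). Second, we reduce the formula to traces under controllability and observability conditions (Corollaries 1 and 2). This gives the optimal rate in one version of the question in [12], where weights are signed and their time averages are prescribed. Third, we identify the mechanism: open-loop vibrations imitate a family of feedback laws scheduled on the unknown synchronous motion (Theorem 2).

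**Notation.** We write $e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $\otimes$ for the Kronecker product. Covectors are rows. Continuous functions on a compact set carry the supremum norm, and a bar over a function space denotes its closure. A dot denotes differentiation along the synchronous flow.

## II. Problem Formulation

### A. Oscillator Networks

Partition $n$ nodes into $r<n$ clusters $\mathcal P_1,\dots,\mathcal P_r$. Node $i\in\mathcal P_k$ has state $x_i\in\mathbb R^d$, some of whose coordinates may be angles, and obeys

$$
\dot x_i=f_k(x_i)+\sum_{j\in\mathcal P_k}\big(w_{ij}+v_{ij}(t)\big)h_k(x_j-x_i)+\sum_{\ell\ne k}\sum_{j\in\mathcal P_\ell}w_{ij}\,g_{k\ell}(x_i,x_j).\tag{1}
$$

Here $w_{ij}\ge0$, $w_{ii}=0$, and the $v_{ij}$ are control inputs. The functions $f_k,h_k,g_{k\ell}$ are real analytic, and $h_k(0)=0$. Put $H_k=Dh_k(0)$.

**Assumption 1 (Invariance).** For $k\ne\ell$, the sum $\bar w_{k\ell}=\sum_{j\in\mathcal P_\ell}w_{ij}$ is the same for all $i\in\mathcal P_k$.

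The cluster synchronization manifold $\mathcal M$, on which $x_i=s_k$ for all $i\in\mathcal P_k$, is then invariant. Whatever the inputs, the motion on it is

$$
\dot s_k=f_k(s_k)+\sum_{\ell\ne k}\bar w_{k\ell}\,g_{k\ell}(s_k,s_\ell).\tag{2}
$$

Let $\varphi^t$ be the flow of (2). Fix a nonempty compact set $X\subset\mathcal M$ with $\varphi^tX=X$ for all real $t$, such as a limit cycle or a chaotic attractor.

### B. Vibrational Control

Choose a set of bidirectional intra-cluster links to stimulate. The two directions of a link receive separate inputs, and all other $v_{ij}$ vanish. A *vibration* is a family of locally integrable inputs with $t^{-1}\int_0^tv_{ij}\to0$ as $t\to\infty$. A *site* is the node set of a connected component of the stimulated links.

**Assumption 2 (Sites).** Every site has at least three nodes.

**Assumption 3 (Coupling).** If $\mathcal P_k$ contains a site, then $H_k$ is diagonalizable and its nonzero eigenvalues are real and simple.

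Sites need not cover the network. Assumption 3 allows the voltage coupling $H_k=\operatorname{diag}(1,0,\dots,0)$, and diffusion of several species with distinct coefficients. The Kuramoto model is the case $d=1$, $h_k=\sin$, $X=\mathcal M$, with constant $f_k$ and sinusoidal $g_{k\ell}$.

**Objective:** Find the best exponential rate of convergence to $\mathcal M$ that one vibration can guarantee for all motions in $X$.

## III. Preliminary

### A. Incremental Dynamics

Deviations from $\mathcal M$ lie in $\bigoplus_k(\mathbb R^{\mathcal P_k}/\mathbb R\mathbf 1)\otimes\mathbb R^d$. We give this space its Euclidean quotient norm and identify it with $\mathbb R^N$, where $N=(n-r)d$. Linearizing (1) along the motion that starts at $s\in X$ gives

$$
\dot\xi=\Big(A(\varphi^ts)+\sum_e v_e(t)B_e\Big)\xi,\tag{3}
$$

where $e=ij$ runs over the stimulated directed edges. For $i,j\in\mathcal P_k$, the matrix $B_{ij}$ acts on block $k$ alone, as $U_{ij}\otimes H_k$ with $U_{ij}=e_i(e_j-e_i)^\top$. The blocks of $A$ are

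$$
A_{kk}=I\otimes J_k(s)-L_k\otimes H_k,\qquad A_{k\ell}=W_{k\ell}\otimes D_2g_{k\ell}(s_k,s_\ell).\tag{4}
$$

Here $L_k$ is the intra-cluster Laplacian, $W_{k\ell}$ is a block of the weight matrix, and $J_k=Df_k+\sum_{\ell\ne k}\bar w_{k\ell}D_1g_{k\ell}$. All matrices act on the quotient spaces.

Let $\Phi_v(t,s)$ be the transition matrix of (3), and write $\Phi_t(s)$ when $v=0$.

**Definition 1.** A vibration *has rate* $\lambda$ if there is $C$ such that $\|\Phi_v(t,s)\|\le Ce^{-\lambda t}$ for all $s\in X$ and $t\ge0$.

**Lemma 1 (Connection with the nonlinear network).** Let $X$ be asymptotically stable for (2). If a continuous periodic vibration has rate $\lambda>\lambda'>0$, then there is $C$ such that all solutions of (1) starting near $X$ satisfy

$$
\operatorname{dist}(x(t),\mathcal M)\le Ce^{-\lambda't}\operatorname{dist}(x(0),\mathcal M),\qquad t\ge0.\tag{5}
$$

Conversely, any vibration for which (5) holds near $X$ has rate $\lambda'$.

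All proofs are in the Appendix.

### B. Rigid Subspaces

For a matrix function $M$ on $X$, define $\nabla M=\dot M+MA-AM$. Then

$$
\frac{d}{dt}\Big(\Phi_t(s)^{-1}M(\varphi^ts)\Phi_t(s)\Big)=\Phi_t(s)^{-1}(\nabla M)(\varphi^ts)\,\Phi_t(s).\tag{6}
$$

**Definition 2.** A subspace $V\subset\mathbb R^N$ is *rigid at $s$* if it is invariant under $(\nabla^jB_e)(s)$ for all $e$ and all $j\ge0$.

**Lemma 2.** A subspace $V$ is rigid at $s$ if and only if $\Phi_t(s)V$ is invariant under every $B_e$ for every real $t$. In that case $\Phi_t(s)V$ is rigid at $\varphi^ts$, and $\Phi_v(t,s)V=\Phi_t(s)V$ for every input $v$.

Let $\Omega$ be the set of triples $\omega=(s,V,V')$ with $s\in X$ and $V\subsetneq V'$ rigid at $s$. It is closed in the product of $X$ with two Grassmannians, hence compact. By Lemma 2 it carries a continuous flow, again written $\varphi^t$. We call $\omega$ *reducible* if a rigid subspace lies strictly between $V$ and $V'$.

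Identify $E_\omega=V'/V$ with $V'\cap V^\perp$, and let $\pi_\omega$ be the orthogonal projection onto it. Put $\dim\omega=\dim E_\omega$ and

$$
\tau(\omega)=\frac{\operatorname{tr}\big(\pi_\omega A(s)\big)}{\dim\omega}.\tag{7}
$$

A subscript $\omega$ on a linear map denotes the induced map on $E_\omega$. Liouville's formula, applied to $V'$ and to $V$, gives

$$
|\det(\Phi_t)_\omega|^{1/\dim\omega}=\exp\int_0^t\tau(\varphi^{t'}\omega)\,dt'.\tag{8}
$$

Define

$$
\lambda^*=-\max_\nu\int_\Omega\tau\,d\nu=-\lim_{t\to\infty}\frac1t\max_{\omega\in\Omega}\int_0^t\tau(\varphi^{t'}\omega)\,dt',\tag{9}
$$

where $\nu$ ranges over invariant probability measures on $\Omega$. The second equality holds for any continuous function and flow on a compact metric space, because weak limits of long orbit averages are invariant; see [20].

## IV. Vibrational Stabilization: General Results

**Theorem 1 (Optimal rate).** Let the real-analytic network (1) satisfy Assumptions 1–3, and let $X$ be compact and invariant.

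(i) There is $s\in X$ such that $\liminf_{t\to\infty}t^{-1}\log\|\Phi_v(t,s)\|\ge-\lambda^*$ for every vibration $v$.

(ii) For every $\lambda<\lambda^*$ there is a periodic vibration with rate $\lambda$ whose components are finite sums of sinusoids.

In particular, if $X$ is asymptotically stable for (2), vibrations can make $\mathcal M$ exponentially stable near $X$ if and only if $\lambda^*>0$.

The vibration in (i) may be tailored to $s$. Knowledge of the synchronous motion therefore does not improve the worst-case rate.

The formula simplifies when there are few rigid subspaces. A linear system is *controllable along a motion* if its input vectors, pulled back to time zero from all times, span the state space. It is *observable* if no nonzero solution has identically zero output. For analytic systems these are rank conditions [21]. Below, $\mu$ ranges over invariant probability measures on $X$.

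**Corollary 1 (One site).** In the setting of Theorem 1, let $\mathcal T\subset\mathcal P_k$ be a site, and let $b,c$ be right and left eigenvectors for a nonzero eigenvalue of $H_k$. Equip (3), with $v=0$, with the input vectors $e_i\otimes b$ and the outputs $((e_i-e_j)^\top\otimes c)\xi$, for $i,j\in\mathcal T$. If this system is controllable and observable along every motion in $X$, then

$$
\lambda^*=-\frac1N\max_\mu\int_X\operatorname{tr}A\,d\mu.\tag{10}
$$

For ergodic $\mu$, the number $N^{-1}\int\operatorname{tr}A\,d\mu$ is the mean of the transverse Lyapunov exponents. Under this hypothesis, a site of three nodes attains the trace bound of the entire network.

For the next result, put

$$
m_k=|\mathcal P_k|-1,\qquad \kappa_k=\frac1{m_k}\sum_{i,j\in\mathcal P_k}w_{ij}+\sum_{\ell\ne k}\bar w_{k\ell}.
$$

Draw an arrow $\ell\to k$ between distinct clusters when the rows of $W_{k\ell}$ are not all equal.

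**Corollary 2 (Coupling through one variable).** In the setting of Theorem 1, suppose that each cluster is a site. Let $H_k=bc$ and $g_{k\ell}(x,x')=bc(x'-x)$, where $cb=1$. If each node system $(Df_k(s_k(t)),b,c)$ is controllable and observable along every motion in $X$, then

$$
\lambda^*=\min_{\mathcal K}\ \min_\mu\ \frac{\sum_{k\in\mathcal K}m_k\big(\kappa_k-\int\operatorname{div}f_k(s_k)\,d\mu\big)}{d\sum_{k\in\mathcal K}m_k},\tag{11}
$$

where $\mathcal K$ ranges over the strongly connected components of the arrows. For a single cluster,

$$
\lambda^*=\frac1d\Big(\kappa-\max_\mu\int\operatorname{div}f\,d\mu\Big),\qquad\kappa=\frac1{n-1}\sum_{i,j}w_{ij}.\tag{12}
$$

In (12) the graph enters only through its total weight per transverse mode. If the oscillator contracts volume on average for every $\mu$, the rate stays bounded away from zero as the network grows or its mean coupling vanishes.

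**Proposition 1 (Role of the assumptions).** If sites with two nodes are allowed, or if $H_k$ may have a repeated nonzero eigenvalue, there are networks with $\lambda^*>0$ for which no vibration has a positive rate.

**Remark 1.** The proof is unchanged if parameters of $f_k$ and $g_{k\ell}$, entering analytically and ranging over a compact set, are appended to $s$ as constant states. One vibration then serves the whole family at any rate below the smallest individual value of $\lambda^*$.

## V. Redistributing Contraction by Vibrational Control

We now describe the construction behind Theorem 1(ii).

### A. Free Directions

Consider the pairs $(T,\Phi_v(T,\cdot))$ with $T>0$ and $\int_0^Tv=0$. Let $\mathcal S$ be their closure in $[0,\infty)\times C(X,\mathbb R^{N\times N})$. Concatenating inputs shows that $\mathcal S$ is a semigroup under the continuous product

$$
(T',\Psi')*(T,\Psi)=\big(T+T',(\Psi'\circ\varphi^T)\Psi\big).\tag{13}
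$$

**Definition 3.** A continuous matrix function $Z$ on $X$ is *free* if $(0,e^{tZ})\in\mathcal S$ for all real $t$.

Thus one short input applies approximately $e^{Z(s)}$, whatever the current state $s$ is. Let $\mathfrak f$ be the set of free functions, and let $\mathfrak g$ be the Lie algebra generated by the $B_e$.

**Lemma 3.** (i) The set $\mathfrak f$ is a closed Lie algebra that contains $[\mathfrak g,\mathfrak g]$ and $[\mathfrak g,\mathfrak f]$.

(ii) Let $Z\in\mathfrak f$ have a continuous derivative along the flow. If $Z^2=0$ and $Z\nabla Z\in\mathfrak f$, then $\nabla Z\in\mathfrak f$.

### B. Feedback Without Measurements

A *channel* $a=(\mathcal T,\eta)$ consists of a site $\mathcal T\subset\mathcal P_k$ and a nonzero eigenvalue $\eta$ of $H_k$. Let $\Pi_\eta$ be the rank-one spectral projection of $H_k$ for $\eta$. Let $P_{\mathcal T}$ be the orthogonal projection onto the zero-sum vectors supported on $\mathcal T$.

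Put $P_a=P_{\mathcal T}\otimes\Pi_\eta$, and let $S_a$ be its range. Then $\dim S_a\ge2$, and $P_aP_{a'}=0$ for $a\ne a'$. Write $\mathfrak{gl}(S_a)$ for the constant matrices $M=P_aMP_a$, and $\mathfrak{sl}(S_a)$ for the traceless ones.

**Lemma 4.** For every channel, $\mathfrak{sl}(S_a)\subset[\mathfrak g,\mathfrak g]$ and $P_{\mathcal T}\otimes H_k\in\mathfrak g$.

Let $\mathcal A$ be the unital associative algebra of matrix functions generated by the $\nabla^jB_e$. It is closed under $\nabla$. By Lemma 4 it contains $\mathfrak{gl}(S_a)$, which is spanned by products of elements of $\mathfrak{sl}(S_a)$. Let $\mathcal J_a$ be the two-sided ideal of $\mathcal A$ generated by $P_a$.

**Theorem 2 (Imitation of scheduled feedback).** Under the hypotheses of Theorem 1, every $Z\in\overline{\mathcal J_a}$ with $\operatorname{tr}Z\equiv0$ is free.

These functions can depend on $s$, and they can act on variables and nodes that receive no vibration.

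Let $R_a(s)$ be the smallest rigid subspace containing $S_a$, and let $K_a(s)$ be the largest rigid subspace in $\ker P_a$. These play the roles of the controllable and unobservable subspaces. Put

$$
p_a(s)=\dim\big(R_a(s)/(R_a(s)\cap K_a(s))\big)\ge2.
$$

Call $a$ *active* on $\omega$ if $(P_a)_\omega\ne0$.

**Lemma 5.** (i) The triples on which $a$ is active form an open, closed, and invariant subset of $\Omega$. The subspaces $R_a$ and $K_a$ are transported by $\Phi_t$.

(ii) If $a$ is inactive on $\omega$, then $\overline{\mathcal J_a}$ acts as zero on $E_\omega$. If all channels are inactive and $\dim\omega\ge2$, then $\omega$ is reducible.

(iii) If $a$ is active on $\omega=(s,V,V')$, then $R_a(s)\subset V'$, $V\subset K_a(s)$, and $p_a(s)\le\dim\omega$. If equality holds, inclusion induces an isomorphism $R_a/(R_a\cap K_a)\to E_\omega$. Otherwise $\omega$ is reducible.

### C. Design for Cluster Synchronization Stabilization

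A *program* is a finite product (13), of positive total duration, of factors $(t,\Phi_t)$ with $t>0$ and $(0,e^Z)$ with $Z$ as in Theorem 2. Every program lies in $\mathcal S$ and transports rigid subspaces as $\Phi_t$ does. Write $(qT,\Psi^{(q)})$ for the $q$th power of $(T,\Psi)$.

Fix $\lambda<\lambda^*$. A program is *good* on a set of triples if, for some $C$ and some $\lambda'>\lambda$,

$$
\|\Psi^{(q)}_\omega\|\le Ce^{-\lambda'qT}\tag{14}
$$

for all $q\ge0$ and all $\omega$ in that set. Let $\Omega_{p,a}$ be the compact invariant set of triples of dimension $p$ on which $a$ is active.

**Lemma 6 (Induction step).** Let $p\ge2$, and let $(T,\Psi)$ be good on the triples of dimension less than $p$.

(i) It is good on the reducible triples of dimension $p$.

(ii) For each channel $a$ there are $q\ge1$ and a traceless $Z\in\overline{\mathcal J_a}$, vanishing wherever $p_a(s)<p$, such that $(qT,\Psi^{(q)}e^Z)$ is good on $\Omega_{p,a}$.

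The difficulty is that the correction may become unbounded near motions on which $p_a$ drops. Those motions are already handled by the induction hypothesis. We therefore correct only the part of a long trajectory between its first and last times away from them. On that part, we make all directions contract as fast as volume does.

## VI. Examples

In each example the nodes are identical, the graph is connected and bidirectional, $n\ge3$, and all links are stimulated.

**Planar neurons.** Consider FitzHugh–Nagumo oscillators coupled through the voltage. Let $X$ be a limit cycle with nontrivial Floquet exponent $-\gamma<0$. The off-diagonal entries of $Df$ are nonzero constants, so the node system is controllable and observable. Formula (12) gives $\lambda^*=(\kappa+\gamma)/2$, whereas for identical Kuramoto oscillators it gives $\lambda^*=\kappa$. Vibrations transfer amplitude contraction to the phase, an effect that a phase model cannot show.

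**Lorenz oscillators.** Let

$$
\dot x=10(y-x),\qquad\dot y=x(28-z)-y,\qquad\dot z=xy-\tfrac83z,
$$

with $H=\operatorname{diag}(1,0,0)$. Let $X$ be the global attractor. It meets the $z$-axis only at the origin, since other orbits on that axis are unbounded in backward time.

Consider a motion in $X$ other than the origin. A variational solution with $\delta x\equiv0$ has $\delta y\equiv0$ and $x\,\delta z\equiv0$. Since $x\not\equiv0$, the node system is observable. An adjoint solution $(0,\psi_2,\psi_3)$ satisfies

$$
(28-z)\psi_2+y\psi_3=0,\qquad\big(28+\tfrac53z\big)\psi_2+\tfrac53y\psi_3=0,
$$

the second equation being the derivative of the first. The determinant is $\frac23y(28-5z)$, so a nonzero solution requires $y\equiv0$ or $z\equiv28/5$. The first case forces a bounded orbit to be the origin. In the second, $xy$ is a nonzero constant, although its derivative $10y^2-11xy+\frac{112}5x^2$ is positive. So the node system is controllable.

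By the proof of Corollary 2, the only triple over $s\ne0$ is $(s,0,\mathbb R^N)$, and there $\tau=-(41/3+\kappa)/3$. At the origin, the same proof shows that a rigid subspace contains all $(x,y)$ directions or consists of $z$ directions. There $\tau$ is a weighted mean of $-(11+\kappa)/2$ and $-8/3$, and the invariant $z$ block attains $-8/3$. Hence $\lambda^*=8/3$ for every graph and all positive weights.

Without vibrations, stability at the origin requires every nonzero Laplacian eigenvalue of a symmetric network to exceed $270$.

**Rössler oscillators.** Let $\dot x=-y-z$, $\dot y=x+0.2y$, $\dot z=0.2+z(x-5.7)$, with $H=\operatorname{diag}(0,0,1)$. Coupling through $z$ is a standard numerical example of a scheme that fails to synchronize; see [10].

Since $z\not\equiv0$, the condition $\delta z\equiv0$ forces $\delta x\equiv\delta y\equiv0$. For adjoint solutions, $\psi_3\equiv0$ forces $\psi_1\equiv\psi_2\equiv0$. Every invariant measure satisfies $\int x\,d\mu=0.2\int z\,d\mu$. Therefore

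$$
\lambda^*=\tfrac13\Big(\kappa+5.5-0.2\max_\mu\int z\,d\mu\Big),
$$

which is positive for every compact invariant set contained in $\{z<27.5\}$.

## VII. Discussion

Under Assumptions 1–3, volume contraction on rigid quotients decides whether vibrations can exponentially stabilize cluster synchronization. Chaos and ignorance of the synchronous motion impose no further limit on the rate.

The result is local and gives no bounds on amplitudes, on the number of harmonics, or on the basin of attraction. It allows negative instantaneous weights and several sinusoids per edge, whereas the designs in [1] use one. We have not treated nilpotent couplings, such as springs between mechanical oscillators, or couplings with complex eigenvalues. Proposition 1 shows that a theory for all couplings must account for obstructions other than volume.

## Appendix

### A. Proof of Lemmas 1 and 2

*Lemma 1.* Choose a multiple $T$ of the period such that $\|\Phi_v(T,s)\|<e^{-\lambda'T}$ on $X$. This persists on a compact neighborhood $U$ of $X$ in $\mathcal M$. Taking $U$ to be a small sublevel set of a Lyapunov function, we have $\varphi^TU\subset\operatorname{int}U$.

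The time-$T$ map of (1) is continuously differentiable, preserves $\mathcal M$, and has transverse derivative $\Phi_v(T,s)$. For small $\varepsilon$ it therefore maps $U\times\{|\xi|\le\varepsilon\}$ into itself and multiplies $|\xi|$ by at most $e^{-\lambda'T}$. Gronwall's inequality covers intermediate times. The converse follows by letting the initial deviation in (5) tend to zero.

*Lemma 2.* The function $t\mapsto\Phi_t^{-1}B_e\Phi_t$ is analytic on $\mathbb R$. By (6), its derivatives at zero are $(\nabla^jB_e)(s)$. This proves the equivalence and the transport of rigidity. The matrix $\Phi_t^{-1}\Phi_v(t,s)$ solves a linear equation with coefficient $\sum_ev_e\Phi_t^{-1}B_e\Phi_t$, so it preserves $V$. ∎

### B. Proof of Lemma 3

(i) The set $\{\Psi:(0,\Psi)\in\mathcal S\}$ is a closed semigroup in a Banach algebra. The Lie product formulas for sums and commutators show that $\mathfrak f$ is a closed Lie algebra.

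A pulse $v_e=t/\varepsilon$ of duration $\varepsilon$ has transition matrix tending to $e^{tB_e}$, uniformly on $X$. Opposite pulses have zero total integral. Thus group commutators of pulses belong to the semigroup, and $[B_e,B_{e'}]\in\mathfrak f$. Likewise $e^{tB_e}Ze^{-tB_e}$ is free whenever $Z$ is. Differentiation gives $[B_e,Z]\in\mathfrak f$, and iterated brackets give both inclusions.

(ii) For a continuous matrix function $M$, let $\Phi^M_T$ be the transition matrix with $M$ in place of $A$. Call $M$ *realizable* if $(T,\Phi_T^M)\in\mathcal S$ for all $T>0$. If $M$ is realizable and $Z'$ is free, then $M+Z'$ is realizable. Indeed, uniformly on $X$,

$$
\Phi^M_{T/q}\,e^{TZ'/q}=\Phi^{M+Z'}_{T/q}+o(1/q),
$$

and we may take $q$th powers in $\mathcal S$.

For real $\theta$, put $g=e^{\theta Z}=I+\theta Z$. The products $(0,g^{-1})*(T,\Phi_T)*(0,g)$ show that

$$
g^{-1}Ag-g^{-1}\dot g=A-\theta\nabla Z+\theta^2Z\nabla Z
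$$

is realizable. The last term is free, so $A-\theta\nabla Z$ is realizable. Run it for time $t/|\theta|$ and let $\theta\to\pm\infty$. This gives $(0,e^{\mp t\nabla Z})\in\mathcal S$ for all $t>0$. ∎

### C. Proof of Lemmas 4 and 5

*Lemma 4.* For distinct $i,j,l$,

$$
[U_{ij},U_{il}]=U_{ij}-U_{il},\quad[U_{ij},U_{ji}]=U_{ji}-U_{ij},\quad[U_{ij},U_{jl}]=U_{il}-U_{ij}.\tag{15}
$$

By the last identity and connectivity, the stimulated edges of $\mathcal T$ generate the Lie algebra $\mathfrak a$ of all zero-row-sum matrices supported on $\mathcal T\times\mathcal T$.

Let $\mathfrak j=\{U\in\mathfrak a:U\otimes\Pi_\eta\in[\mathfrak g,\mathfrak g]\}$. It is an ideal, because $[B_{ij},U\otimes\Pi_\eta]=\eta[U_{ij},U]\otimes\Pi_\eta$.

Let $U$ be $U_{ij}-U_{il}$ or $U_{ij}-U_{ji}$, formed from stimulated edges. By (15), $U\otimes H_k^2\in[\mathfrak g,\mathfrak g]$ and $[U_{ij},U]=\pm U$. Hence $U\otimes H_k^q\in[\mathfrak g,\mathfrak g]$ for all $q\ge2$. Since $\Pi_\eta$ is a combination of these powers, $U\in\mathfrak j$.

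By connectivity, all generators of $\mathfrak a$ now agree modulo $\mathfrak j$, so $\mathfrak j\supset[\mathfrak a,\mathfrak a]$. By (15), $[\mathfrak a,\mathfrak a]$ contains all differences of the $U_{ij}$, and these span the traceless part of $\mathfrak a$. This proves the first claim.

Summing over $H_k=\sum_\eta\eta\Pi_\eta$ gives $U\otimes H_k\in\mathfrak g$ for traceless $U\in\mathfrak a$. Adding a multiple of one $B_{ij}$ gives the same for all $U\in\mathfrak a$, including $P_{\mathcal T}$.

*Lemma 5.* Since $\mathfrak{gl}(S_a)\subset\mathcal A$, a rigid subspace either contains $S_a$ or is annihilated by $P_a$. The rank of the projection $(P_a)_\omega$ equals its trace, which is continuous in $\omega$. It is therefore locally constant. In particular, transport preserves the two alternatives, and (i) follows.

The first claim in (ii) follows from the definition of $\mathcal J_a$. Moreover $B_e=\sum_aB_eP_a$. If all channels are inactive, each $B_e$ thus induces zero along the orbit of $\omega$. By (6), so does each $\nabla^jB_e$, and every subspace between $V$ and $V'$ is rigid.

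If $a$ is active, then $S_a\subset V'$ and $P_aV=0$. Hence $R_a\subset V'$ and $V\subset K_a$. In the chain of rigid subspaces

$$
V\subset V+(R_a\cap K_a)\subset V+R_a\subset V',
$$

the middle quotient is isomorphic to the nonzero space $R_a/(R_a\cap K_a)$. This proves (iii). ∎

### D. Proof of Theorem 2

Fix $a=(\mathcal T,\eta)$. Write $P=P_a$, $Q=I-P$, $S=S_a$, and $m=\dim S$. Throughout, $u\in S$ and $\alpha=\alpha P$ are a constant vector and covector. Define spaces of functions on $X$ by

$$
\mathcal B=\operatorname{span}\{Mu\},\qquad\mathcal C=\operatorname{span}\{\alpha M\},\qquad\mathcal R=\operatorname{span}\{\alpha Mu\},\qquad M\in\mathcal A.
$$

Since $u\alpha\in\mathcal A$, the space $\mathcal R$ is a unital algebra, and $\mathcal B,\mathcal C$ are modules over it. For $\beta\in\mathcal B$ and $\gamma\in\mathcal C$, the products $\beta\gamma$ span $\mathcal J_a$, and the products $\gamma\beta$ span $\mathcal R$.

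Since $\Pi_\eta$ has rank one, (4) gives $PAP=\sigma P+A_0$, with $\sigma$ a scalar function and $A_0\in\mathfrak{gl}(S)$ constant. Set

$$
\nabla\beta=\dot\beta-(A-\sigma I)\beta,\qquad\nabla\gamma=\dot\gamma+\gamma(A-\sigma I).
$$

The Leibniz rule holds for all products of matrices, vectors, and covectors, with $\nabla\rho=\dot\rho$ on scalars. We have $\nabla u=(\nabla P-A_0)u$ and $\nabla\alpha=\alpha(\nabla P+A_0)$. Thus $\mathcal B,\mathcal C,\mathcal R$ are closed under $\nabla$.

Now define

$$
\begin{aligned}
\mathcal B'&=\{\beta\in\mathcal B:P\beta=0,\ \beta\alpha\in\mathfrak f\text{ for all }\alpha\},\\
\mathcal C'&=\{\gamma\in\mathcal C:\gamma P=0,\ u\gamma\in\mathfrak f\text{ for all }u\},\\
\mathcal R'&=\{\rho\in\mathcal R:\rho\,\mathfrak{sl}(S)\subset\mathfrak f\}.
\end{aligned}
$$

*Step 1: Separation of blocks.* We claim that

$$
Z\in\mathfrak f\cap\mathcal A\quad\Longrightarrow\quad QZu\in\mathcal B'\ \text{ and }\ \alpha ZQ\in\mathcal C'.\tag{16}
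$$

Choose a basis adapted to $\mathbb R^N=S_0\oplus\bigoplus_{a'}S_{a'}$, where $S_0=\ker\sum_{a'}P_{a'}$. Let $\mathfrak t\subset\mathfrak g$ be spanned by $P_{\mathcal T}\otimes H_k$ and the diagonal elements of all $\mathfrak{sl}(S_{a'})$. Its elements are diagonal matrices $\operatorname{diag}(t_i)$. Since $[\mathfrak t,\mathfrak f]\subset\mathfrak f$, the components of $Z$ in the joint eigenspaces of $\operatorname{ad}\mathfrak t$ are free. Entry $(i,j)$ has eigenvalue $t_i-t_j$.

Let $i$ index $S$ and let $j$ not. Suppose that an entry $(i',j')$ outside the block $PZQ$ has the same eigenvalue throughout $\mathfrak t$. Testing on the diagonals of $\mathfrak{sl}(S)$ leaves one possibility: $m=2$, the indices of $S$ are $i$ and $j'$, and $i'$ does not index $S$. Then $t_{i'}+t_j=t_i+t_{j'}$.

Testing on the other channels shows that $i'$ and $j$ both index $S_0$ or both index one $S_{a'}$. On $P_{\mathcal T}\otimes H_k$, the right side equals $2\eta$, while the left side equals $0$ or $2\eta'$ with $\eta'\ne\eta$. This is a contradiction. Hence $PZQ$ is free, and likewise $QZP$.

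Bracketing $QZP$ with elements of $\mathfrak{sl}(S)$ multiplies it on the right by them. Their products span $\mathfrak{gl}(S)$, so $QZu\alpha$ is free. The other block is treated in the same way, and (16) follows.

*Step 2: Products.* By Lemmas 3 and 4, $1\in\mathcal R'$. Since $\mathfrak{sl}(S)$ is spanned by its commutators, $\mathcal R'$ is an algebra. Bracketing with $\rho\,\mathfrak{sl}(S)$ shows that $\mathcal B'$ and $\mathcal C'$ are modules over it. For $\beta\in\mathcal B'$ and $\gamma\in\mathcal C'$,

$$
[u\gamma,\beta\alpha]=(\gamma\beta)\,u\alpha-(\alpha u)\,\beta\gamma\in\mathfrak f.\tag{17}
$$

Let $Z_0$ denote any nonzero matrix $u\alpha$ with $\alpha u=0$. These matrices span $\mathfrak{sl}(S)$, so (17) gives $\gamma\beta\in\mathcal R'$. Since $m\ge2$, every nonzero $u$, and every nonzero $\alpha$, occurs in some $Z_0$.

Put $\mathcal B_1=\operatorname{span}(\mathcal R'S)+\mathcal B'$.

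*Step 3: $\mathcal B_1$ is invariant under $B_e$.* Applying (16) to $[B_e,Z_0]$ gives $QB_eu\in\mathcal B'$ and $\alpha B_eQ\in\mathcal C'$. Thus $B_e(\rho u)\in\mathcal B_1$ for $\rho\in\mathcal R'$.

For $\beta\in\mathcal B'$, Step 2 gives $\alpha B_e\beta\in\mathcal R'$, so $PB_e\beta\in\mathcal B_1$. Applying (16) to $[B_e,\beta\alpha]$ gives

$$
(\alpha u)QB_e\beta-(\alpha B_eu)\beta\in\mathcal B'.
$$

Hence $QB_e\beta\in\mathcal B'$.

*Step 4: $\mathcal B_1$ is invariant under $\nabla$.* We have $Z_0^2=0$ and $Z_0\nabla Z_0=-(\alpha A_0u)Z_0\in\mathfrak f$. By Lemma 3,

$$
\nabla Z_0=[Z_0,A_0]+u(\alpha AQ)-(QAu)\alpha
$$

is free. Then (16) gives $QAu\in\mathcal B'$ and $\alpha AQ\in\mathcal C'$. In particular, $\nabla u=-A_0u-QAu\in\mathcal B_1$.

For $\rho\in\mathcal R'$, the displayed formula shows that $\rho\nabla Z_0$ is free. Lemma 3 also applies to $\rho Z_0$, since $\rho^2\in\mathcal R'$. Subtracting shows that $\dot\rho Z_0$ is free. So $\dot\rho\in\mathcal R'$ and $\nabla(\rho u)\in\mathcal B_1$.

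For $\beta\in\mathcal B'$ we have $\alpha\nabla\beta=-(\alpha AQ)\beta\in\mathcal R'$, so $P\nabla\beta\in\mathcal B_1$. The free matrix $Z=\beta\alpha$ satisfies $Z^2=0$ and $Z\nabla Z=(\alpha\nabla\beta)Z\in\mathfrak f$. Hence $\nabla Z$ is free, and (16) gives

$$
(\alpha u)Q\nabla\beta+(\alpha A_0u)\beta\in\mathcal B'.
$$

Thus $Q\nabla\beta\in\mathcal B'$.

*Step 5: Conclusion.* By Steps 3 and 4 and the Leibniz rule, $\mathcal B_1$ is invariant under every $\nabla^jB_e$. It contains $S$, so $\mathcal B_1=\mathcal B$, and consequently $\mathcal R'=\mathcal R$. With rows and columns exchanged, the same argument shows that $\mathcal C$ is spanned by $\mathcal C'$ and the functions $\rho\alpha$.

Therefore $\mathcal J_a$ is spanned by the matrices $\rho u\alpha$, $\beta\alpha$, $u\gamma$, and $\beta\gamma$, with $\rho\in\mathcal R'$, $\beta\in\mathcal B'$, $\gamma\in\mathcal C'$. For each such $Z$, the matrix $Z-(\operatorname{tr}Z)P/m$ is free, by the definitions or by (17) with $\alpha u=1$. This property passes to linear combinations and uniform limits. ∎

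### E. Proof of Lemma 6

Write $F=\varphi^T$. Constants $C$ may change from line to line, but do not depend on $\omega$, $q$, or time indices.

(i) An intermediate rigid subspace puts every $\Psi_{F^l\omega}$ in block triangular form in orthonormal bases. The diagonal blocks are the maps induced on triples of smaller dimension, and the off-diagonal block is bounded by $\sup\|\Psi\|$. Expanding the product gives $\|\Psi^{(q)}_\omega\|\le C(q+1)e^{-\lambda'qT}$. Decreasing $\lambda'$ slightly gives (14).

(ii) Fix $\lambda_1\in(\lambda,\lambda^*)$ smaller than the exponent obtained in (i).

*Step 1: Volume.* A traceless $Z\in\overline{\mathcal J_{a'}}$ has zero trace on every $E_\omega$. If $a'$ is inactive, it acts as zero. If $a'$ is active, its range lies in $R_{a'}\subset V'$ and it annihilates $V\subset K_{a'}$, so its induced trace is its full trace. Thus (8) and (9) give

$$
|\det\Psi_\omega^{(j)}|^{1/p}\le Ce^{-\lambda_1jT},\qquad\dim\omega=p.\tag{18}
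$$

*Step 2: The available scheduling variables.* Use $\mathcal B,\mathcal C,\mathcal R,\sigma$ from Appendix D. Let $Y$ be the quotient of $X$ that identifies points on which all functions in $\mathcal R$ agree. Since $\mathcal R$ has a countable spanning set, $Y$ is compact and metrizable. By the Stone–Weierstrass theorem, $\overline{\mathcal R}=C(Y)$. The flow descends to $Y$, because $\mathcal R$ is closed under differentiation and its elements are analytic along orbits.

We have $R_a(s)=\{\beta(s):\beta\in\mathcal B\}$ and $K_a(s)=\bigcap_{\gamma\in\mathcal C}\ker\gamma(s)$. So $p_a(s)$ is the rank of the pairing $(\gamma,\beta)\mapsto\gamma(s)\beta(s)$. It is therefore a lower semicontinuous function on $Y$, constant on orbits by Lemma 5. The set $Y'=\{p_a\le p\}$ is compact, and $O=\{p_a=p\}$ is invariant and open in $Y'$.

For $y\in O$, define

$$
E_y=\mathcal B/\{\beta:(\gamma\beta)(y)=0\text{ for all }\gamma\in\mathcal C\}.
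$$

If the $p\times p$ matrix $\Gamma=[\gamma_i\beta_j]$ is invertible at $y$, then $\beta_1,\dots,\beta_p$ form a frame near $y$ in $O$. The coordinates of $\beta$ in this frame are $\Gamma^{-1}[\gamma_i\beta]$. This makes $E$ a continuous vector bundle over $O$. Evaluation at any $s$ over $y$ identifies $E_y$ with $R_a(s)/(R_a(s)\cap K_a(s))$.

Every program induces a continuous bundle map on $E$, up to a positive scalar factor that may depend on $s$. For a factor $\Phi_t$, this holds because

$$
\exp\Big(-\int_0^t\sigma(\varphi^{t'}s)\,dt'\Big)\,\gamma(\varphi^ts)\Phi_t(s)\beta(s)
$$

is analytic in $t$, with derivatives $(\nabla^j\gamma)\beta\in\mathcal R$ at zero, and so depends on $s$ only through $y$. For a factor $e^Z$, it holds because $\gamma e^Z\beta\in\overline{\mathcal R}$.

By Lemma 5, every $\omega\in\Omega_{p,a}$ lies over some $y\in Y'$. If $y\in O$, we identify $E_\omega$ with $E_y$. This identification is continuous in $\omega$ and commutes with programs. If $y\notin O$, then $\omega$ is reducible.

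*Step 3: Motions near the degenerate set.* Choose a continuous $\delta:Y'\to[0,1]$ with zero set $Y'\setminus O$, and regard it also as a function on $\Omega_{p,a}$. By (i), there is $q_0$ such that $\|\Psi_\omega^{(q_0)}\|<e^{-\lambda_1q_0T}$ wherever $\delta=0$. By compactness, this holds wherever $\delta\le4\delta_0$, for some $\delta_0>0$. Cutting an orbit into blocks of length $q_0$ gives

$$
\delta(F^l\omega)\le4\delta_0\ \text{ for }0\le l<j\quad\Longrightarrow\quad\|\Psi_\omega^{(j)}\|\le Ce^{-\lambda_1jT}.\tag{19}
$$

Fix a continuous Euclidean metric $G$ on $E$. On the compact set of triples with $\delta\ge\delta_0$, its norm is uniformly equivalent to the norm $|\cdot|_\omega$ of $E_\omega$.

*Step 4: Entry and exit times.* Fix $q$, and put $\Delta(y)=\max_{0\le l\le q}\delta(F^ly)$ and $O_q=\{\Delta>2\delta_0\}\subset O$. For $y\in O_q$ and $i,j\in\{0,\dots,q\}$:

- $i$ is an *entry time* if $\delta(F^iy)>\delta_0$ and $\delta(F^ly)<2\delta_0$ for $0\le l<i$;
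- $j$ is an *exit time* if $\delta(F^jy)>\delta_0$ and $\delta(F^ly)<2\delta_0$ for $j<l\le q$.

These conditions are open in $y$. The first and last times with $\delta\ge2\delta_0$ provide one time of each kind. Every entry time is at most every exit time, since a time with $\delta>2\delta_0$ lies between them.

Let $G_i(y)$ be the pullback of $G(F^iy)$ by $\Psi^{(i)}$, rescaled to have determinant one relative to $G(y)$. Rescaling removes the scalar factor in Step 2. Thus $G_i$ depends only on $y$, and does so continuously.

Fix $\omega$ over $y\in O_q$, and define $\vartheta_i>0$ by $|\Psi_\omega^{(i)}\xi|_G=\vartheta_i|\xi|_{G_i}$. For an entry time $i$ and an exit time $j$, Step 3 and (18) give

$$
\begin{aligned}
|\xi|_{G_i}&\le C\vartheta_i^{-1}e^{-\lambda_1iT}|\xi|_\omega,\\
|\Psi_\omega^{(q)}\xi|_{F^q\omega}&\le C\vartheta_je^{-\lambda_1(q-j)T}|\xi|_{G_j},\\
\vartheta_j/\vartheta_i&\le Ce^{-\lambda_1(j-i)T}.
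\end{aligned}
$$

In the second line, the single step after time $j$ is absorbed in $C$. Let $\Lambda_-$ be the largest coefficient in the first line over all entry times. Let $\Lambda_+$ be the largest coefficient in the second line over all exit times. The third line gives

$$
\Lambda_-\Lambda_+\le Ce^{-\lambda_1qT}.\tag{20}
$$

*Step 5: A continuous correction.* Take partitions of unity $(\chi_i^-)$ and $(\chi_j^+)$ on $O_q$, subordinate to the sets where $i$ is an entry time and where $j$ is an exit time. Regarding metrics as positive operators relative to $G$, put

$$
G_-=\sum_i\chi_i^-G_i,\qquad G_+=\Big(\sum_j\chi_j^+G_j^{-1}\Big)^{-1}.
$$

Concavity of $\log\det$ gives $\det G_-\ge1\ge\det G_+$. Averaging the inequalities of Step 4, and using that inversion reverses the order of positive operators, gives

$$
|\xi|_{G_-}\le\Lambda_-|\xi|_\omega,\qquad|\Psi_\omega^{(q)}\xi|_{F^q\omega}\le\Lambda_+|\xi|_{G_+}.
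$$

The operator $g=(G_+^{-1}G_-)^{1/2}$ is positive and self-adjoint for $G_+$. It satisfies $\det g\ge1$ and $|g\xi|_{G_+}=|\xi|_{G_-}$. By (20), $\|\Psi_\omega^{(q)}g\|\le Ce^{-\lambda_1qT}$.

Choose a continuous $\chi:Y'\to[0,1]$ equal to $0$ where $\Delta\le3\delta_0$ and to $1$ where $\Delta\ge4\delta_0$. Put $g_1=(1-\chi)I+\chi g$, with $g_1=I$ outside $O_q$. Where $\chi<1$, (19) bounds $\Psi_\omega^{(q)}$ itself. By convexity of the norm, $\|\Psi_\omega^{(q)}g_1\|\le Ce^{-\lambda_1qT}$ on all of $\Omega_{p,a}$.

The eigenvalues of $g_1$ are positive, and $\det g_1\ge(\det g)^\chi\ge1$ on $O_q$. Hence

$$
\zeta=\log g_1-\tfrac1p(\log\det g_1)I
$$

is a continuous traceless section of $\operatorname{End}E$, supported in the compact set $\{\Delta\ge3\delta_0\}\subset O$. Since $e^\zeta=g_1/(\det g_1)^{1/p}$,

$$
\|\Psi_\omega^{(q)}e^\zeta\|\le Ce^{-\lambda_1qT},\qquad\omega\in\Omega_{p,a}.\tag{21}
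$$

*Step 6: Realization.* Split $\zeta$ into finitely many pieces, each compactly supported in the domain of a frame from Step 2. A piece with matrix $\zeta'$ is induced by $\sum_{i,j}(\zeta'\Gamma^{-1})_{ij}\beta_i\gamma_j$, which has the same trace. Extend its coefficients by zero to $Y'$, and by Tietze's theorem to $Y$. They then belong to $\overline{\mathcal R}$.

Summing gives $Z\in\overline{\mathcal J_a}$ that induces $\zeta$, vanishes where $p_a<p$, and is traceless over $Y'$. Subtracting $(\operatorname{tr}Z)P_a/\dim S_a$ makes it traceless everywhere and changes nothing over $Y'$.

The constant in (21) does not depend on $q$. For large $q$, the right side is at most $e^{-\lambda_2qT}$ with $\lambda_2>\lambda$. Since $\Omega_{p,a}$ is invariant, the program $(qT,\Psi^{(q)}e^Z)$ is good on it. ∎

### F. Proof of Theorem 1

(i) Apply Birkhoff's theorem to a maximizing measure in (9). It gives $\omega=(s,V,V')$ along whose orbit the time average of $\tau$ converges to $-\lambda^*$. The trace of $B_e$ on $E_\omega$ is continuous on $\Omega$ and takes finitely many values, so it is constant along this orbit. By Lemma 2 and Liouville's formula,

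$$
\log\|\Phi_v(t,s)\|\ge\int_0^t\tau(\varphi^{t'}\omega)\,dt'+\sum_e\frac{\operatorname{tr}(B_e)_\omega}{\dim\omega}\int_0^tv_e.
$$

The last sum is $o(t)$, which proves (i).

(ii) We show by induction on $p$ that some program is good on all triples of dimension at most $p$. For $p=1$, the program $(1,\Phi_1)$ is good by (8) and (9).

For $p\ge2$, apply Lemma 6(ii) to each channel in turn. By Lemma 5, the correction for channel $a$ acts as zero on triples of dimension less than $p$, and on triples where $a$ is inactive. On those triples the new program is a power of the old one, so earlier estimates are preserved.

After the last channel, the program is good on every $\Omega_{p,a}$. The remaining triples of dimension $p$ are reducible by Lemma 5(ii), and Lemma 6(i) covers them. This completes the induction.

The case $p=N$ includes all triples $(s,0,\mathbb R^N)$. Taking a power gives a program with $\sup_s\|\Psi(s)\|<e^{-\lambda T}$. It belongs to $\mathcal S$, so there are $T'>0$ and an input with $\int_0^{T'}v=0$ such that

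$$
\sup_{s\in X}\|\Phi_v(T',s)\|<e^{-\lambda T'}.
$$

Transition matrices depend continuously on $v\in L^1[0,T']$, uniformly in $s$. We may therefore take $v$ to be a trigonometric polynomial with zero mean. Its periodic extension has rate $\lambda$, since $X$ is invariant. The final assertion follows from Lemma 1. ∎

### G. Proof of Corollaries 1 and 2

*Corollary 1.* Let $a$ be the given channel, let $V$ be rigid at $s$, and put $V_t=\Phi_t(s)V$. By Lemma 5, either $P_aV_t=0$ for all $t$, or $S_a\subset V_t$ for all $t$. In the first case observability gives $V=0$. In the second, $V_t$ contains the spaces $B_{ij}S_a$, hence all input vectors, and controllability gives $V=\mathbb R^N$. So (9) reduces to (10).

*Corollary 2.* Each cluster has one channel, with projection $P_k$ equal to $I\otimes bc$ in block $k$. Write $A=A^0+A^1$, where $A^0$ is block diagonal with blocks $I\otimes Df_k$. The diagonal blocks of $A^1$ lie in $\mathfrak{gl}(S_k)$, and its off-diagonal blocks are $-P_k(\nabla P_\ell)P_\ell$. Thus $A^1\in\mathcal A$. As in Lemma 2, a rigid family $V_t$ is therefore also transported by the decoupled system $A^0$.

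For each $k$, either $S_k\subset V_t$ for all $t$, or $P_kV_t=0$ for all $t$. In the first case $V$ contains the controllable subspace of block $k$, which is the whole block. In the second, the $k$th components of vectors in $V$ are unobservable, hence zero.

So $V$ is a sum of blocks, and invariance under $A^1$ means that its index set is closed under the arrows. Conversely, every such sum is rigid. The quotients are thus unions of strongly connected components, and each component occurs on its own. On a union, $\tau$ is a weighted mean of its values on the components. Finally, $\operatorname{tr}A_{kk}=m_k(\operatorname{div}f_k-\kappa_k)$, which gives (11). ∎

### H. Proof of Proposition 1

*Two nodes.* Take one cluster with $n=2$, $X=\{0\}$, and

$$
f(x)=\begin{pmatrix}-3&1\\1&1\end{pmatrix}x,\qquad h(x)=\begin{pmatrix}1&0\\0&0\end{pmatrix}x.
$$

The matrix $\nabla H$ is a rotation by a right angle, so there are no rigid lines, and $\lambda^*=(2+\kappa)/2>0$. For every input, however, (3) preserves the nonnegative quadrant. The solution from $(0,1)$ therefore has $\xi_2(t)\ge e^t$.

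*A repeated eigenvalue.* Take one connected cluster with $n\ge3$ and stimulate all links. Let the node state be $(\theta,z_1,z_2)\in\mathbb S^1\times\mathbb C^2$, and let

$$
f=(1,\,-3z_1+z_2,\,e^{\mathrm i\theta}z_1+z_2),\qquad h=(\sin\theta,\,z_1,\,0),\qquad X=\{z_1=z_2=0\}.
$$

System (3) splits into a $\theta$ block and a $z$ block. On the first, $\mathcal A$ acts as the full real matrix algebra. On the second, put $\Pi=\operatorname{diag}(1,0)$. There $\mathcal A$ contains $U\otimes\Pi$ for all real $U$, and

$$
\nabla(I\otimes\Pi)=I\otimes\begin{pmatrix}0&1\\-e^{\mathrm i\theta}&0\end{pmatrix}.
$$

The square of this matrix is $-e^{\mathrm i\theta}I$, whose derivative is $-\mathrm ie^{\mathrm i\theta}I$. At each $\theta$, these elements generate the full complex matrix algebra.

The two blocks are thus irreducible over $\mathbb R$ and have different dimensions, so they are the only nontrivial rigid subspaces. Hence $\lambda^*=\min\{\kappa,(2+\kappa)/2\}>0$.

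For a fixed input and time $t$, the transition matrix of the $z$ block extends to an entire function of the parameter $e^{\mathrm i\theta(0)}$. When this parameter is zero, $\dot z_2=z_2$, so the matrix has norm at least $e^t$. By the maximum principle, its norm is at least $e^t$ for some real $\theta(0)$. Hence no vibration has a positive rate. ∎
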